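\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\gm}{\gamma_{\mathrm{mult}}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{The exact range of the multiplier method for the wave equation with a locally distributed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
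\maketitle

\begin{abstract}
We study the wave equation with a smooth nonnegative damping and Dirichlet conditions on a compact connected manifold with smooth nonempty boundary. Under the geometric control condition, we show that exponential decay follows from a single pointwise multiplier identity, involving derivatives of sufficiently high order. When the metric is locally conformally flat and geodesics have only contacts of finite order with the boundary, we determine the best rate that such identities can give. It is the infimum of the decay rates of the equation twisted by the unitary representations of the fundamental group, hence the true rate in the simply connected case. On a flat cylinder, the multiplier method can miss the true rate.
\end{abstract}

\noindent\textbf{Keywords:} Damped wave equation; multiplier method; strict Lyapunov function; geometric control condition; sums of squares.

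\noindent\textbf{2020 Mathematics Subject Classification:} 93D30; 35L05; 93C20; 90C22.

\section{Introduction and assumptions}

Let $M$ be a smooth compact connected Riemannian manifold of dimension $n\geq2$, with nonempty smooth boundary and outward unit normal $\nu$. The main example is the closure of a smooth bounded domain of $\R^n$. We study
\begin{equation}\label{wave}
\left\{\begin{array}{ll}
y_{tt}-\Delta y+a(x)y_t=0, & t\geq0,\ x\in M,\\
y=0, & t\geq 0,\ x\in\partial M,
\end{array}\right.
\end{equation}
where, throughout the paper,
\begin{equation}
a\in C^\infty(M),\qquad a\geq0,\qquad a\not\equiv0 .
\end{equation}
The energy and its derivative are
\begin{equation}
E=\frac12\int_M\big(y_t^2+|\nabla y|^2\big),\qquad \dot E=-\int_M a\,y_t^2 .
\end{equation}
The multiplier method \cite{Morawetz,Chen,Lions,Komornik}, in its pointwise form, looks for an identity
\begin{equation}\label{identity}
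\partial_te+\dv F+\gamma e=-d,
\end{equation}
where $e$, $d$ and $F$ are quadratic in the derivatives of $y$ at the point $(t,x)$, the forms $e$ and $d$ are positive, and $F\cdot\nu\geq0$ on $\partial M$. One integration then gives $\dot V\leq-\gamma V$ for $V=\int_Me$.

The sharp condition for exponential stability is the geometric control condition (GCC) of Rauch and Taylor \cite{RT} and Bardos, Lebeau and Rauch \cite{BLR}. The optimal rate was found by Lebeau \cite{Lebeau}. These results rest on microlocal analysis. Miller \cite{Miller} showed that first-order multipliers cannot in general reach the optimal control regions, and the need for stronger geometric assumptions is regarded as the main weakness of the method; see \cite[Section~1.1]{LL}.

Our starting point is an observation of Coron \cite{Coron} in dimension one. His strict Lyapunov function contains a nonlocal term, but it becomes local when one more derivative of the solution is allowed. He asks whether the theorem of \cite{BLR}, on the torus, can be recovered from an explicit Lyapunov function. This suggests a broader question: if derivatives of any order may be exchanged for locality, what exactly can be proved by an identity of the form \eqref{identity}?

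We obtain the following answers, stated precisely in Section~\ref{sec:results}.
\begin{enumerate}
\item GCC alone implies that an identity \eqref{identity} exists with $\gamma>0$.
\item Suppose that geodesics have only contacts of finite order with $\partial M$, and that the metric is locally conformally flat, as it is for Euclidean domains and for all surfaces. Then the supremum of the possible $\gamma$ is the worst decay rate of \eqref{wave} over all unitary representations of $\pi_1(M)$. If $M$ is also simply connected, the method loses nothing.
\item Topology can cause a real loss, and the order of the derivatives cannot be bounded independently of $a$, even in a disc.
\end{enumerate}
Our identities come from duality arguments, and we have no closed formula for them. For Euclidean domains and dampings given by polynomials, they can be found by solving finite linear matrix inequalities. Stability tests of this kind have been proposed as sufficient conditions, for instance in \cite{VAP,JP}. For such data and simply connected domains, we prove that a hierarchy of tests reaches the exact rate.

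The plan is the following.
\begin{enumerate}
\item Section~\ref{sec:results} recalls the known stability results and states ours.
\item Section~\ref{sec:high} constructs \eqref{identity} up to terms of lower order.
\item Section~\ref{sec:low} identifies the only obstruction to removing these terms, and excludes it for $\gamma=0$.
\item Section~\ref{sec:rate} shows that, for locally conformally flat metrics, the obstruction is a twisted eigenfunction.
\item Section~\ref{sec:lyap} treats local Lyapunov functions for which positivity is only required after integration, and Section~\ref{sec:end} lists some open questions.
\end{enumerate}

\section{Exponential stability and statement of the results}\label{sec:results}

\subsection{Decay rates and rays}

Let $A(y_0,y_1)=(y_1,\Delta y_0-ay_1)$, with domain $(H^2\cap H^1_0)\times H^1_0$. This operator is invertible and generates a contraction semigroup on $H^1_0\times L^2$, normed by $E^{1/2}$. By elliptic regularity,
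\begin{equation}\label{elliptic}
E(A^{k-1}U)\asymp\|U\|^2_{H^k\times H^{k-1}}\quad\text{on }D(A^{k-1}),\qquad k\geq1 .
\end{equation}
Let $\gamma_*$ be the supremum of the real $\gamma$ for which there is $C$ such that $E(t)\leq Ce^{-\gamma t}E(0)$ for all solutions. It is also the best rate for each of the squared norms \eqref{elliptic}.

Let $\rho$ be a unitary representation of $\pi_1(M)$ on a nonzero separable Hilbert space $\mathcal H$. The \emph{twisted equation} is \eqref{wave} for $\rho$-equivariant $\mathcal H$-valued functions on the universal cover, that is, for sections of the associated flat bundle. Locally, each component solves the scalar equation. The facts above remain true: one sums the local elliptic estimates over the components, and applies the Poincar\'e inequality to $|y|$. We write $\gamma_\rho$ for the twisted decay rate.

\begin{definition}
A \emph{ray} of length $T$ is a Lipschitz curve $x:[0,T]\to M$ such that $\dot x$ has bounded variation, $|\dot x|=1$ almost everywhere, and $\nabla_t\dot x=-\lambda\nu$ on $(0,T)$, where $\lambda\geq0$ is a finite measure carried by $\{t:x(t)\in\partial M\}$.
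\end{definition}

\begin{remark}\label{rem:rays}
Every ray is a generalized geodesic of Melrose and Sj\"ostrand \cite{MS}. Indeed, use normal coordinates in which $x_n$ is the distance to $\partial M$. The tangential velocity is Lipschitz, and $\ddot x_n=\kappa+\lambda$, where $\kappa=\frac12\partial_ng_{ij}\dot x^i\dot x^j$ is Lipschitz. Since the speed is $1$, the function $\dot x_n^2$ is Lipschitz with derivative $2\kappa\dot x_n$. At a contact time $t_0$ where $\dot x_n^2>0$, there is an isolated specular reflection. At any other contact there are three cases.
\begin{itemize}
\item If $\kappa(t_0)>0$, then $x_n$ is strictly convex near $t_0$ and $\lambda$ has no atom at $t_0$, so the ray is locally a geodesic.
\item If $\kappa(t_0)<0$, then $I=\dot x_n^2-2\kappa x_n$ satisfies $|\dot I|\leq CI$ near $t_0$, so $I=0$ and the ray glides.
\item If $\kappa(t_0)=0$, then $\dot x_n=O((t-t_0)^2)$, so the gliding equation holds at $t_0$.
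\end{itemize}
These are the conditions of \cite[Definition~24.3.7]{Hormander}.
\end{remark}

For $\gamma\in\R$, consider the condition
\begin{equation}\label{G}\tag{G$_\gamma$}
\int_0^Ta(x(t))\,dt>\gamma T\quad\text{for all sufficiently large $T$ and all rays of length $T$.}
\end{equation}
Condition (G$_0$) is GCC for the set $\{a>0\}$. Some statements use the assumption
\begin{equation}\label{FC}\tag{FC}
\text{no geodesic has a contact of infinite order with }\partial M .
\end{equation}

\begin{theorem}[Lebeau \cite{Lebeau}]\label{th:Lebeau}
Under \eqref{FC},
\[
\gamma_*=\min\Big\{-2\sup\re\operatorname{spec}A,\ \lim_{T\to\infty}\inf\frac1T\int_0^Ta(x(t))\,dt\Big\},
\]
where the infimum is over generalized geodesics.
\end{theorem}

We only use the following consequence: under \eqref{FC}, condition \eqref{G} holds for every $\gamma<\gamma_*$.

\subsection{Multiplier identities}

Let $\cL_k$ be the space of expressions $Py$, where $P$ is a differential operator in $(t,x)$ of order at most $k$, with smooth real coefficients independent of $t$. We identify expressions which are equal by virtue of the equation $y_{tt}=\Delta y-ay_t$. Each element of $\cL_k$ is then, in a unique way, a linear form in the \emph{$k$-jet} of $y$. By this we mean the values at $x$ of the space derivatives of $y$ up to order $k$ and of $y_t$ up to order $k-1$.

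A \emph{density} of order $k$ is a smooth field of quadratic forms on $k$-jets. The densities of order $k$ form a space $\cQ_k$, which contains the positive definite density
\[
N_k=\sum_{j\leq k}|\nabla^jy|^2+\sum_{j\leq k-1}|\nabla^jy_t|^2 .
\]
A \emph{flux} of order $k$ is a vector field with components in $\cQ_k$. Derivatives of densities are computed by the Leibniz rule and the equation. Inequalities between densities are always pointwise inequalities between quadratic forms.

A \emph{tangential operator} of order $k$ is a combination, with smooth coefficients, of products of at most $k$ factors, each being $\partial_t$ or a vector field tangent to $\partial M$. A $k$-jet at a boundary point is \emph{compatible} if it satisfies $\Theta y=0$ for all tangential operators $\Theta$ of order $k$. The jets of smooth solutions of \eqref{wave} are compatible.

\begin{definition}\label{def:identity}
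A \emph{multiplier identity} of order $k\geq1$ and rate $\gamma\in\R$ is an identity \eqref{identity} with $e$, $d$ and $F$ of order $k$, such that $e$ and $d$ are positive definite at every point of $M$, and $F\cdot\nu$ is positive definite on compatible jets at every point of $\partial M$. We denote by $\gm$ the supremum of the rates of all multiplier identities.
\end{definition}

Since $e$ and $d$ are definite, an identity of rate $\gamma$ exists if and only if $\gamma<\gm$.

\begin{theorem}\label{th:GCC}
If GCC holds, there is a multiplier identity with positive rate. Consequently, under \eqref{FC}, equation \eqref{wave} is exponentially stable if and only if it has such an identity.
\end{theorem}

\begin{theorem}\label{th:rate}
One always has $\gm\leq\inf_\rho\gamma_\rho$. If \eqref{FC} holds and the metric is locally conformally flat, then
\[
\gm=\inf_\rho\gamma_\rho .
\]
If in addition $M$ is simply connected, then $\gm=\gamma_*$.
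\end{theorem}

\begin{corollary}\label{cor:LMI}
Let $M=\{p\geq0\}\subset\R^n$ be compact, connected and simply connected, where $p$ is a polynomial with $\nabla p\neq0$ on $\{p=0\}$, and let $a$ be a polynomial. For each $\gamma$, there is an explicit sequence of finite systems of linear matrix inequalities such that $\gamma<\gamma_*$ if and only if one of them is feasible.
\end{corollary}

\begin{proposition}\label{prop:gap}
There are a flat cylinder and an analytic damping for which $0<\gm<\gamma_*$.
\end{proposition}

One may also ask for positivity only after integration. A \emph{local Lyapunov function} of order $k$ and rate $\gamma$ is a functional $V=\int_Mq$, with $q\in\cQ_k$, which is equivalent to the quantities \eqref{elliptic} on $D(A^{k-1})$ and satisfies $V(t)\leq e^{-\gamma t}V(0)$ along solutions. A multiplier identity gives one, with $q=e$.

\begin{theorem}\label{th:lyap}
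\leavevmode
\begin{enumerate}
\item[(i)] Under \eqref{FC}, there is a local Lyapunov function of rate $\gamma$ for every $\gamma<\gamma_*$.
\item[(ii)] For every $k$, there is a damping on the unit disc which satisfies GCC and has no local Lyapunov function of positive rate and order at most $k$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $V$ is a local Lyapunov function of order $k$ and positive rate, then $V(A^{1-k}U)$ is a strict Lyapunov function for weak solutions. This is the mechanism of \cite{Coron}, whose nonlocal term is $E(A^{-1}U)$.
\end{remark}

\section{Construction of the identity up to lower-order terms}\label{sec:high}

Fix $\gamma\in\R$ and write
\[
D(e,F):=\partial_te+\dv F+\gamma e .
\]
A pair $(e,F)$ of order $k$ is \emph{admissible} if $e\geq0$, if $F\cdot\nu\geq0$ on compatible jets, and if $D(e,F)\in\cQ_k$. The admissible pairs form a convex cone, which increases with $k$. Note that a pair of order $k$ satisfying the two sign conditions is admissible of order $k+1$.

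Let $SM$ be the unit tangent bundle and $H$ the geodesic vector field. For $w\in\cL_k$ and $(x,v)\in SM$, we define $\sigma_k(w)(x,v)$ by replacing, in the part of order $k$ of $w$, the derivative $\partial_t$ by $1$ and each vector field $X$ by $-X\cdot v$. This is consistent with the equation because $|v|=1$. The \emph{symbol} of $q=\sum w_iw_i'\in\cQ_k$ is $\sigma(q)=\sum\sigma_k(w_i)\sigma_k(w_i')$. For example, $\sigma(N_k)=2$.

\subsection{Classical terms}

For a linear expression $w$ and a vector field $X$, set
\[
e_X[w]=\tfrac12\big(w_t^2+|\nabla w|^2\big)-w_t\,Xw,\qquad
F_X[w]=(Xw-w_t)\nabla w+\tfrac12\big(w_t^2-|\nabla w|^2\big)X .
\]
With $\Box=\partial_t^2-\Delta$, the Rellich--Morawetz identity reads
\begin{equation}\label{Rellich}
\partial_te_X[w]+\dv F_X[w]=(w_t-Xw)\Box w+\nabla_{\nabla w}X\cdot\nabla w+\tfrac12(\dv X)\big(w_t^2-|\nabla w|^2\big).
\end{equation}
We call $X$ \emph{outgoing} if $|X|<1$ on $M$ and $X\cdot\nu\geq0$ on $\partial M$.

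\begin{lemma}\label{lem:classical}
Let $X$ be outgoing, let $w=\Theta y$ with $\Theta$ tangential of order $k-1$, and let $c=\sigma_{k-1}(w)$. Then $(e_X[w],F_X[w])$ is admissible of order $k$, and
\[
\sigma\big(D(e_X[w],F_X[w])\big)=(H-a+\gamma)\big(c^2(1+X\cdot v)\big).
\]
\end{lemma}

\begin{proof}
Clearly $e_X[w]\geq0$, and its symbol is $c^2(1+X\cdot v)$. On compatible jets, $F_X[w]\cdot\nu=\frac12(X\cdot\nu)(\partial_\nu w)^2$. Next, $\Box w=[\Box,\Theta]y-\Theta(ay_t)$ belongs to $\cL_k$, and the Poisson bracket formula gives $\sigma_k(\Box w)=2Hc-ac$. Since $\nabla_vX\cdot v=H(X\cdot v)$, the right-hand side of \eqref{Rellich} has symbol $c(1+X\cdot v)(2Hc-ac)+c^2H(X\cdot v)$.
\end{proof}

Fix generators $Z_1,\dots,Z_r$ of the $C^\infty(M)$-module of vector fields tangent to $\partial M$. Put $Z_0=\partial_t$, and let $Z_I$ denote a product of $|I|$ of these fields. Choose an outgoing $X$ equal to $\nu/2$ on $\partial M$, and define
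\begin{equation}\label{reference}
(e^*,F^*):=(y^2,0)+\sum_{|I|\leq k-1}\big(e_X[Z_Iy],F_X[Z_Iy]\big).
\end{equation}
This pair is admissible of order $k$, and $e^*$ is positive definite. Indeed, suppose that $e^*$ vanishes at a jet, and that the derivatives of order less than $j\leq k$ are known to vanish. Then so do those of order $j$ containing at most one normal derivative, and the equation gives the others. Moreover, $F^*\cdot\nu=e^*/2$ on compatible jets.

\subsection{Integration by parts and sums of squares}

Let $\cQ_k'\subset\cQ_k$ consist of the sums of products $ww'$ with $w\in\cL_{k-1}$ and $w'\in\cL_k$. Its elements are bounded in absolute value by $\varepsilon N_k+C_\varepsilon N_{k-1}$ for every $\varepsilon>0$.

\begin{lemma}\label{lem:null}
If $q\in\cQ_k$ and $\sigma(q)=0$, then
\begin{equation}\label{negligible}
q=\partial_tr+\dv G+r',
\end{equation}
where $r$, $r'$ and the components of $G$ are in $\cQ'_k$, and $G\cdot\nu=0$ on compatible jets.
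\end{lemma}

\begin{proof}
Write $q\equiv0$ for \eqref{negligible}. By a partition of unity, we may work in a chart in which $|\xi|^2=\xi_n^2+\sum_{i,j<n}g^{ij}\xi_i\xi_j$ and the boundary, if present, is $\{x_n=0\}$. Set $x_0=t$. For $\phi(x)$ supported in the chart, we have two rules:
\begin{align}
\phi\,(\partial_iw\,\partial_jw'-\partial_jw\,\partial_iw')&\equiv0&&\text{if }w,w'\in\cL_{k-1},\ 0\leq i,j<n,\label{rule1}\\
\phi\,(w_tw'_t-\nabla w\cdot\nabla w')&\equiv0&&\text{if }w=\Theta y,\ w'=\Theta'y,\label{rule2}
\end{align}
where $\Theta,\Theta'$ are tangential of order $k-1$. Indeed, modulo $\cQ'_k$, the first density is $\partial_i(\phi w\partial_jw')-\partial_j(\phi w\partial_iw')$, whose flux has no normal component. Since $\Box w\in\cL_k$, the second is $\partial_t(\phi w'w_t)-\dv(\phi w'\nabla w)$ modulo $\cQ_k'$, and $w'$ vanishes on compatible jets. Both densities have symbol zero.

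Using the equation to eliminate $\partial_n^2$, we write $q$, modulo $\cQ_k'$, as a combination of products $\partial^\alpha y\,\partial^\beta y$ with $|\alpha|=|\beta|=k$ and $\beta_n\leq\alpha_n\leq1$. Rule \eqref{rule2} removes the products with $\alpha_n=\beta_n=1$. By \eqref{rule1}, two remaining products with the same $\alpha+\beta$ are equivalent. Hence $q\equiv\sum\phi_\mu q_\mu$, with one chosen product $q_\mu$ for each $\mu=\alpha+\beta$ such that $|\mu|=2k$ and $\mu_n\leq1$.

These operations preserve the symbol. Thus $\sum\phi_\mu\zeta^\mu=b_0(\zeta')+b_1(\zeta')\zeta_n$ vanishes on the light cone, which is invariant under $\zeta_n\mapsto-\zeta_n$. So $b_0$ and $b_1$ vanish on an open set of $\zeta'=(\zeta_0,\dots,\zeta_{n-1})$, and all the $\phi_\mu$ are zero.
\end{proof}

A \emph{polynomial} on $SM$ means a polynomial in $v$ with coefficients smooth in $x$.

\begin{lemma}\label{lem:sos}
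If $s>0$ is a polynomial on $SM$, then for all large $k$ there is $q\in\cQ_k$ with $q\geq0$ and $\sigma(q)=s$.
\end{lemma}

\begin{proof}
On each sphere $S_xM$, let $K_kh(v)=c_k\int(1+u\cdot v)^{2k}h(u)\,du$, normalized by $K_k1=1$. This approximate identity commutes with rotations, so it acts on each space of spherical harmonics by a scalar tending to $1$. Therefore, for large $k$, we have $s=K_kh$ with $h$ a positive polynomial. The expression $w_u=\sum_j(-1)^j\binom kj(\nabla^j\partial_t^{k-j}y)(u,\dots,u)$ has symbol $(1+u\cdot v)^k$. Take $q=c_k\int_{S_xM}h(x,u)w_u^2\,du$.
\end{proof}

\subsection{The escape function}

Let $\cB=\{(x,v):x\in\partial M,\ |v|\leq1\}$, and let $R=-\nu\cdot\partial_v$ on $\cB$. We treat a reflection as a motion along $R$ through the unit ball. In this way, transversal and glancing contacts need not be distinguished.

\begin{lemma}\label{lem:escape}
Under \eqref{G}, there is $\phi\in C^\infty(TM)$ such that $H\phi<a-\gamma$ on $SM$ and $R\phi<0$ on $\cB$.
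\end{lemma}

\begin{proof}
Otherwise the affine space $\{(H\phi-a+\gamma,R\phi)\}$ misses the open cone of negative functions in $C(SM)\times C(\cB)$. The Hahn--Banach theorem gives measures $\mu_1\geq0$ on $SM$ and $\mu_2\geq0$ on $\cB$ such that $\mu=\mu_1+\mu_2$ is a probability and
\begin{equation}\label{dualmeasure}
\int H\phi\,d\mu_1+\int R\phi\,d\mu_2=0\quad\text{for all }\phi,\qquad\int(a-\gamma)\,d\mu_1\leq0 .
\end{equation}
Write $\mu_1=\theta\mu$ with $\theta$ Borel, $0\leq\theta\leq1$, $\theta=1$ on $SM\setminus\cB$ and $\theta=0$ on $\cB\setminus SM$. Embed $TM$ in a Euclidean space. By \eqref{dualmeasure}, $\dv(b\mu)=0$ for the bounded Borel field $b=\theta H+(1-\theta)R$.

We use the superposition principle \cite[Theorem~8.2.1]{AGS}. For such $b$ and $\mu$, and each $S>0$, it gives a probability on the absolutely continuous solutions $z:[0,S]\to\R^d$ of $z'=b(z)$ under which every $z(s)$ has law $\mu$. Almost all these curves stay in the compact set $SM\cup\cB$. By \eqref{dualmeasure}, one of them, $z=(x,v)$, satisfies
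\begin{equation}\label{badray}
\int_0^S\theta\,(a-\gamma)\,ds\leq0 .
\end{equation}
Along it, $x'=\theta v$ and $\nabla_sv=-(1-\theta)\nu$. Set $t(s)=\int_0^s\theta$ and $T=t(S)$. Then $x$ is a Lipschitz function of $t$, with velocity $v$. It has unit speed, because $\theta>0$ only on $SM$. It is therefore a ray of length $T$, the measure $\lambda$ being the image of $(1-\theta)\,ds$ under $t$.

For a smooth extension of $\nu$ we have $(v\cdot\nu)'\leq C\theta-(1-\theta)$, whence $S-T\leq C+CT$. Thus $T\to\infty$ as $S\to\infty$, and \eqref{badray} contradicts \eqref{G}.
\end{proof}

Let $\mathcal K$ be the cone of finite sums $\sum c_i^2(1+X_i\cdot v)$, where $X_i$ is outgoing and $c_i$ is a polynomial in $Z_1\cdot v,\dots,Z_r\cdot v$ with coefficients in $C^\infty(M)$.

\begin{lemma}\label{lem:cone}
Under \eqref{G}, there is $f\in\mathcal K$ with $(H-a+\gamma)f<0$ on $SM$.
\end{lemma}

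\begin{proof}
Approximating $e^\phi$ in $C^1$ on the unit ball bundle, we get $f_0$, polynomial in $v$, such that
\begin{equation}\label{f0}
f_0>0\ \text{ and }\ (H-a+\gamma)f_0<0\ \text{ on }SM,\qquad\nu\cdot\partial_vf_0>0\ \text{ on }\cB .
\end{equation}
It suffices to show that $f_0$ lies in the closure $\overline{\mathcal K}$ of $\mathcal K$ in $C^1(SM)$.

Let $\pi(x,v)=(x,Z_1\cdot v,\dots,Z_r\cdot v)$. If $h\geq0$ is smooth on $M\times\R^r$ and $X$ is outgoing, then $(h\circ\pi)(1+X\cdot v)\in\overline{\mathcal K}$, as one sees by approximating $\sqrt{h+\varepsilon}$ by polynomials. By a partition of unity on $M\times\R^r$, it is enough to prove that, over a neighborhood of each point of $\pi(SM)$,
\begin{equation}\label{localform}
f_0=h_0\circ\pi+(h_1\circ\pi)(1+X\cdot v),\qquad h_0,h_1\geq0\text{ smooth},\quad X\text{ outgoing}.
\end{equation}
Over the interior of $M$, the vector $v$ is a smooth function of $\pi(x,v)$, and we take $h_1=0$.

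Near $\partial M$, extend $\nu$ as $-\partial_n$ and write $v=v'+v_\nu\nu$. The tangential part $v'$ is a smooth function of $\pi(x,v)$. Replacing $v_\nu^2$ by $1-|v'|^2$ gives $f_0=b_0(x,v')+b_1(x,v')v_\nu$ on $SM$.

Fix $(x_0,v_0')$ with $x_0\in\partial M$, and let $\omega=(1-|v_0'|^2)^{1/2}$. At this point, $b_1$ is the mean of $\nu\cdot\partial_vf_0$ over the possibly degenerate segment $v_0'+[-\omega,\omega]\nu$, and $b_0-\omega b_1=f_0(x_0,v_0'-\omega\nu)$. Hence $b_1>0$ and $b_0/b_1>\omega$, by \eqref{f0}. Now
\[
\frac{1-\theta|v_0'|^2}{(1-\theta^2|v_0'|^2)^{1/2}}\longrightarrow\omega\qquad\text{as }\theta\uparrow1 .
\]
So there is a vector $X=-\theta v_0'+\kappa\nu$ with $\kappa>0$, $|X|<1$ and $(1+X\cdot v_0')/\kappa<b_0/b_1$. Extend it to an outgoing field. Then
\[
f_0=\Big(b_0-\frac{b_1}{X\cdot\nu}(1+X\cdot v')\Big)+\frac{b_1}{X\cdot\nu}(1+X\cdot v)
\]
is of the form \eqref{localform} near $(x_0,v'_0)$.
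\end{proof}

\subsection{The high-order inequality}

\begin{proposition}\label{prop:high}
Under \eqref{G}, there is $k_0\geq2$ such that, for each $k\geq k_0$, there are $C_k$ and an admissible pair $(e,F)$ of order $k$, with $e$ positive definite, satisfying
\begin{equation}\label{high}
D(e,F)\leq-N_k+C_kN_{k-1}.
\end{equation}
\end{proposition}

\begin{proof}
Scale the function $f=\sum c_i^2(1+X_i\cdot v)$ of Lemma~\ref{lem:cone} so that $s:=-(H-a+\gamma)f-2>0$. For large $k$, each $c_i$ is the symbol of a tangential operator of order $k-1$: we complete every monomial by a power of $\partial_t$. Lemma~\ref{lem:classical} gives an admissible pair $(e^0,F^0)$ with $\sigma(D(e^0,F^0))=-s-2$. Lemma~\ref{lem:sos} gives $q\geq0$ with symbol $s$. By Lemma~\ref{lem:null},
\[
D(e^0,F^0)+q+N_k=\partial_tr+\dv G+r' .
\]
Choose $\varepsilon>0$ with $\varepsilon D(e^*,F^*)\leq N_k/4$, and then $C$ such that $\varepsilon e^*-r+CN_{k-1}$ is positive definite. Set
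\[
e=e^0+\varepsilon e^*-r+CN_{k-1},\qquad F=F^0+\varepsilon F^*-G .
\]
This pair is admissible, and
\[
D(e,F)\leq-\tfrac34N_k+\big(r'-\gamma r+C(\partial_t+\gamma)N_{k-1}\big).
\]
The last parenthesis belongs to $\cQ_k'$. So $(2e,2F)$ satisfies \eqref{high}.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item Escape functions, and multipliers built from them which go beyond vector fields, are due to Morawetz, Ralston and Strauss \cite{MRS}. Miller \cite{Miller} characterized GCC by escape functions, and Lemma~\ref{lem:escape} is a smooth quantitative statement of that type. Currents of higher order also play a central role in \cite{AB}.
\item The duality between monotone functions and invariant measures is in the spirit of Sullivan \cite{Sullivan}. Equation \eqref{dualmeasure} is a form of the boundary transport equation for defect measures studied in \cite{BDL}. The kernel argument in Lemma~\ref{lem:sos} goes back to Reznick \cite{Reznick}; see also \cite{FF}.
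\end{enumerate}
\end{remark}

\section{Removal of the lower-order terms}\label{sec:low}

The usual compactness--uniqueness argument removes the last term of \eqref{high} only after integration along solutions. To keep a pointwise inequality, we carry it out in a larger class of objects.

\subsection{Virtual solutions}

A \emph{Hermitian density} is a smooth field of Hermitian forms in finitely many space derivatives of an indeterminate complex function $u$.

\begin{definition}
Let $W\in C^\infty(M;\mathbb C)$. A \emph{virtual solution} of $\Delta u=Wu$ is a $C^\infty(M)$-linear map $q\mapsto\br q\in C^\infty(M)$, defined on Hermitian densities, such that
\begin{enumerate}
\item $\br q\geq0$ whenever $q\geq0$;
\item $X\br q=\br{Xq}$ for every vector field $X$;
\item $\br{|\Delta u-Wu|^2}=0$ in $M$, and $\br{|u|^2}=0$ on $\partial M$.
\end{enumerate}
It is \emph{nonzero} if $\br{|u|^2}\not\equiv0$.
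\end{definition}

The bracket extends complex-linearly to products $w\overline{w'}$ of linear expressions in $u$, and satisfies the Cauchy--Schwarz inequality at each point. Moreover,
\begin{equation}\label{star}
\br{|Xw|^2}=X\br{Xw\,\bar w}-\br{X^2w\,\bar w}.
\end{equation}
Hence, if $\br{|w|^2}$ vanishes on an open set, the same is true for all derivatives of $w$. If it vanishes on $\partial M$, the same is true for the tangential derivatives.

\begin{proposition}\label{prop:alternative}
Assume \eqref{G}, and suppose that there is no multiplier identity of rate $\gamma$. Then there are $\lambda\in\mathbb C$ with $2\re\lambda\geq-\gamma$ and a nonzero virtual solution of $\Delta u=(\lambda^2+\lambda a)u$.
\end{proposition}

\begin{proof}
\emph{Step 1: a positive functional.} No admissible pair of order $k$ has $D(e,F)$ negative definite on $k$-jets. Otherwise, adding a small multiple of \eqref{reference} would give a multiplier identity. The negative definite densities form an open convex cone of $\cQ_k$ for the uniform norm. By the Hahn--Banach theorem, there is a linear form $\ell_k$ on $\cQ_k$, with $\ell_k(N_k)>0$, which is nonnegative on nonnegative densities and on $D(e,F)$ for all admissible pairs of order $k$.

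By \eqref{high}, $\ell_k(N_j)\leq C_j\ell_k(N_{j-1})$ for $k_0\leq j\leq k$. We may thus normalize $\ell_k(N_{k_0-1})=1$, and then $\ell_k(q)$ is bounded as $k\to\infty$ for each fixed $q$. The limit along a free ultrafilter is a linear form $\ell$ on $\bigcup_k\cQ_k$ such that
\begin{equation}\label{ell}
\ell(N_{k_0-1})=1,\qquad\ell(q)\geq0\ \text{ if }q\geq0,\qquad\ell(D(e,F))\geq0\ \text{ if $(e,F)$ is admissible}.
\end{equation}

\emph{Step 2: selection of one frequency.} Let $w=P(\partial_t)y$, with $P$ a complex polynomial. For a density $q$, let $q[w]$ be the sum of the densities obtained by substituting $\re w$ and $\im w$ for $y$. This substitution preserves the equation and the compatibility conditions, hence admissibility. Put $\|w\|^2=\ell(N_{k_0-1}[w])$. By \eqref{high} and \eqref{ell},
\begin{equation}\label{allorders}
\ell(N_k[w])\leq C_k'\|w\|^2\qquad\text{for all }k,
\end{equation}
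with $C'_k$ independent of $P$. Since $N_{k_0-1}[w_t]\leq CN_{k_0}[w]$, we get $\|w_t\|\leq C\|w\|$. Applying \eqref{ell} to the pair $(N_{k_0-1}[w],0)$ gives $2\re(w_t,w)+\gamma\|w\|^2\geq0$.

Thus $\partial_t$ is a bounded operator on the Hilbert space defined by the seminorm $\|\cdot\|$, and this space is nonzero because $\|y\|=1$. A boundary point $\lambda$ of the spectrum is an approximate eigenvalue. So $2\re\lambda\geq-\gamma$, and there are $w_i=P_i(\partial_t)y$ with $\|w_i\|=1$ and $\|(\partial_t-\lambda)w_i\|\to0$.

For a Hermitian density $q$, let $\ell'(q)$ be the ultrafilter limit of $\ell(q|_{u=w_i})$, which is finite by \eqref{allorders}. We have $\Delta w_i-(\lambda^2+\lambda a)w_i=(\partial_t+\lambda+a)(\partial_t-\lambda)w_i$. Therefore
\begin{equation}\label{ellprime}
\ell'\big(|\Delta u-(\lambda^2+\lambda a)u|^2\big)=0,\qquad(1+|\lambda|^2)\sum_{j<k_0}\ell'(|\nabla^ju|^2)\geq1 .
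\end{equation}
Applying \eqref{ell} to pairs $(0,\pm F)$, we also get
\begin{equation}\label{stokes}
\ell'(\dv(qX))=0\quad\text{if $X$ is tangent to $\partial M$, or if }q=|u|^2 .
\end{equation}

\emph{Step 3: smoothness.} By positivity, $\chi\mapsto\ell'(\chi q)$ is a finite measure $\mu_q$ on $M$. Apply \eqref{stokes} to $X=x_n\chi(x_n/\varepsilon)\partial_n$, where $\chi$ is a cutoff equal to $1$ near $0$. Then $\ell'(Xq)=O(\varepsilon)$, while $\dv X$ is bounded and tends pointwise to the indicator function of $\partial M$. Hence $\mu_q(\partial M)=0$ for all $q$, and the measures $\mu_q$ are carried by the interior.

In the interior, \eqref{stokes} says that $X\mu_q=\mu_{Xq}$ as distributions. Thus all derivatives of $\mu_q$ are finite measures. By the Sobolev embeddings, $\mu_q$ has a density $\br q\in C^\infty(M)$. The first two properties of a virtual solution follow. The last case of \eqref{stokes} gives $\int_{\partial M}\br{|u|^2}=0$. Finally, \eqref{ellprime} gives the equation and, with \eqref{star}, shows that $\br{|u|^2}\not\equiv0$.
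\end{proof}

\subsection{Proof of Theorem~\ref{th:GCC}}

It suffices to find an identity of rate $0$. Suppose that there is none, and take the virtual solution of Proposition~\ref{prop:alternative}, with $\re\lambda\geq0$ and $W=\lambda^2+\lambda a$. The divergence theorem gives $\int\br{|\nabla u|^2}+\int W\br{|u|^2}=0$.

If $\lambda=0$, then $\br{|\nabla u|^2}=0$. So $\br{|u|^2}$ is constant, hence zero, which is excluded. If $\lambda\neq0$, we multiply by $\bar\lambda$ and take the real part:
\[
\re\lambda\int_M\br{|\nabla u|^2+|\lambda|^2|u|^2}+|\lambda|^2\int_Ma\br{|u|^2}=0 .
\]
By \eqref{star}, all brackets then vanish on $\omega=\{a>0\}$.

We conclude with a Carleman estimate, whose proof we give in order to check that it applies to virtual solutions. As in \cite{FI}, choose a smooth $\psi\geq0$ which vanishes on $\partial M$ and has no critical point outside $\omega$. It is obtained by moving the critical points of a Morse function into $\omega$. Let
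\[
\varphi=e^{\mu\psi},\qquad h=\mu^2\varphi|\nabla\psi|^2,\qquad z=e^{s\varphi}u .
\]
Then $e^{s\varphi}\Delta u=\mathsf Sz+\mathsf Az$, with $\mathsf S=\Delta+s^2|\nabla\varphi|^2+sh$ and $\mathsf A=-2s\nabla\varphi\cdot\nabla-s(\Delta\varphi+h)$. For $s\geq1$, the Leibniz rule gives
\begin{multline}\label{carleman}
\re\big(\mathsf Sz\,\overline{\mathsf Az}\big)=\dv G+s\big(2\nabla^2\varphi(\nabla z,\nabla\bar z)+h|\nabla z|^2\big)\\
+\Big(s^3\big(2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-h|\nabla\varphi|^2\big)+O(s^2)\Big)|z|^2 .
\end{multline}
Here $G=s|\nabla z|^2\nabla\varphi-2s\re((\nabla\varphi\cdot\nabla\bar z)\nabla z)$, up to terms containing an undifferentiated $z$. On $\partial M$, \eqref{star} gives $\br{G\cdot\nu}=-s\,\partial_\nu\varphi\,\br{|\partial_\nu z|^2}\geq0$.

Since $\nabla^2\varphi=\mu^2\varphi\,d\psi\otimes d\psi+\mu\varphi\nabla^2\psi$, we can fix $\mu$ so that, on $M\setminus\omega$, the coefficient of $s$ in \eqref{carleman} is a nonnegative form and that of $s^3$ is positive. Taking brackets and integrating, we obtain for large $s$
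\[
cs^3\int_M\br{|z|^2}\leq\int_M\br{|\mathsf Sz+\mathsf Az|^2}\leq\|W\|_\infty^2\int_M\br{|z|^2}.
\]
So $\br{|u|^2}=0$, a contradiction. This proves the first assertion. The second follows from Theorem~\ref{th:Lebeau} and from integration of \eqref{identity}.\qed

\begin{remark}
Pointwise dissipation inequalities for equations with constant coefficients on the whole space were studied by Pillai and Willems \cite{PW}. That sums of squares are obstructed by positive functionals, and hence by representations, is the principle of noncommutative real algebraic geometry; see \cite{Schmudgen,Ozawa}. It remains to identify these functionals in our setting.
\end{remark}

\section{The exact rate of the multiplier method}\label{sec:rate}

\subsection{Virtual solutions are twisted solutions}

A virtual solution defines a Hilbert space at each point, together with a formally flat connection. Without analyticity, such a field of Hilbert spaces need not be a flat bundle \cite{LS}. Our damping is not analytic, so we replace Taylor series by expansions in solutions of polynomial growth.

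A \emph{realization} of a virtual solution on an open set is a smooth function $\mathbf u$ with values in a Hilbert space such that $\br{Pu\,\overline{Qu}}=(P\mathbf u,Q\mathbf u)$ for all differential operators $P,Q$. It necessarily solves the equation.

\begin{proposition}\label{prop:realization}
Let the metric be locally conformally flat, and let $W\in C^\infty(M;\mathbb C)$. If $\Delta u=Wu$ has a nonzero virtual solution, then it has a nonzero $\rho$-twisted solution of class $H^1_0$, for some unitary representation $\rho$.
\end{proposition}

\begin{proof}
We first construct a realization near any interior point. If the metric is $\kappa^2$ times the Euclidean one, multiplication of $u$ by $\kappa^{(n-2)/2}$ reduces the equation to a Euclidean one with another smooth potential. After a dilation and a cutoff, we have a virtual solution on the ball $B_{1/2}\subset\R^n$ of
\[
Lu:=\Delta u-Wu=0,\qquad W\in C_c^\infty(B_1),\quad|W|\leq\varepsilon ,
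\]
with $\varepsilon$ as small as we wish. Below, $x\in B_{1/2}$ and $m\geq1$, and no constant depends on $m$ or $x$.

\emph{Step 1: solutions of polynomial growth.} We use the weighted norms of Kondrat'ev \cite{Kondratiev},
\[
\|w\|_\tau^2=\int_{\R^n}|h|^{-2\tau-n}|w(x+h)|^2\,dh .
\]
With $s=\log|h|$, the operator $|h|^2\Delta$ acts on spherical harmonics of degree $l$ as $(\partial_s-l)(\partial_s+l+n-2)$. Let $\tau\in\{\frac12,\frac32,\dots\}$. The Fourier transform in $s$ shows that, if $\|f\|_{\tau-2}<\infty$, the equation $\Delta w=f$ on $\R^n\setminus\{x\}$ has a unique solution with $\|w\|_\tau<\infty$, and
\begin{equation}\label{weighted}
\|w\|_\tau\leq4\|\Delta w\|_{\tau-2}.
\end{equation}
Since $\|Ww\|_{\tau-2}\leq4\varepsilon\|w\|_\tau$, unique solvability also holds for $L$.

Let $\cP_m$ be the space of solutions of $Lw=0$ on $\R^n$ with $\int_{|z|>1}|z|^{-2m-1-n}|w|^2\,dz<\infty$. Call a Taylor polynomial $w_0$ of degree at most $m$ at $x$ \emph{formal} if $Lw_0=O(|h|^{m-1})$. We claim that each formal $w_0$ is the Taylor polynomial of exactly one element of $\cP_m$.

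Uniqueness follows from the case $\tau=m+\frac12$ above. For existence, cut off $w_0$ and solve $Lw_1=-Lw_0$ with $\|w_1\|_{m+1/2}<\infty$. The weight makes the singularity at $x$ removable, so $w_1$ is smooth. It then forces $w_1=O(|h|^{m+1})$. Thus $w_0+w_1$ is as required.

This gives a transfer principle:
\begin{equation}\label{transfer}
\text{if a Hermitian density $q$ is nonnegative on true solutions of $Lu=0$, then }\br q\geq0 .
\end{equation}
Indeed, the matrix $\big(\br{\partial^\alpha u\,\overline{\partial^\beta u}}(x)\big)_{|\alpha|,|\beta|\leq m}$ is a sum of matrices $\zeta\otimes\bar\zeta$. By \eqref{star}, $\br{|\partial^\beta Lu|^2}=0$ for all $\beta$. Hence each $\zeta$ is formal, and comes from a true solution.

\emph{Step 2: leading terms.} Let $\mathbb H_m$ be the space of homogeneous harmonic polynomials of degree $m$ in $h$, with the norm $|\cdot|$ of $L^2(S^{n-1})$. Writing $\delta_i=\partial/\partial h_i$, we have
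\begin{equation}\label{harmonic}
\sum_i|\delta_ip|^2=m(2m+n-2)|p|^2,\qquad p\in\mathbb H_m .
\end{equation}
Each $w\in\cP_m$ is harmonic outside $B_1$. So $w(x+h)=p_\infty(h)+O(|h|^{m-1}\log|h|)$ at infinity, where $p_\infty\in\mathbb H_m$ does not depend on $x$.

Suppose that also $w(x+h)=p_0(h)+O(|h|^{m+1})$ near $h=0$, with $p_0$ homogeneous of degree $m$. Then $p_0\in\mathbb H_m$, and we claim that
\begin{equation}\label{leading}
I:=\|1_{|h|<2}\,w\|_{m-1/2}\leq2|p_0|,\qquad|p_\infty-p_0|\leq46\,\varepsilon\,|p_0| .
\end{equation}
By \eqref{weighted}, $\|w-p_\infty\|_{m-1/2}\leq16\varepsilon I$ and $\|w-p_0\|_{m+1/2}\leq8\varepsilon I$. So both differences have norm at most $16\varepsilon I$ for $\|1_{|h|<2}\,\cdot\|_{m-1/2}$. On $\mathbb H_m$ this norm equals $\sqrt2\,|\cdot|$, and \eqref{leading} follows for $\varepsilon\leq1/64$.

\emph{Step 3: the expansion.} For a true solution $u$, let $Y_m(x)\in\cP_m$ have the same Taylor polynomial of degree $m$ at $x$ as $u$. Let $c_m(x)\in\mathbb H_m$ be its term $p_\infty$. The Taylor map on the finite-dimensional space $\cP_m$ is injective and smooth in $x$, so it has a smooth left inverse. Hence $Y_m$ and $c_m$ are vector-valued linear differential expressions in $u$, with smooth coefficients.

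Write $u(z)-Y_m(x)(z)=p(z-x)+O(|z-x|^{m+2})$, where $p\in\mathbb H_{m+1}$ depends on $x$. We apply \eqref{leading} twice.
\begin{itemize}
\item The function $Y_{m+1}(x)-Y_m(x)\in\cP_{m+1}$ has $p_0=p$ and $p_\infty=c_{m+1}$.
\item Differentiating with respect to $x_i$, we see that $\partial_iY_m(x)\in\cP_m$ has $p_0=\delta_ip$ and $p_\infty=\partial_ic_m$.
\end{itemize}
With \eqref{harmonic}, this gives
\begin{equation}\label{system}
|\partial_ic_m-\delta_ic_{m+1}|\leq C\varepsilon m\,|c_{m+1}|,
\end{equation}
where $C$ depends only on $n$. For $x\in B_r$ and $r\leq1/4$, it also gives
\begin{equation}\label{increments}
\|Y_{m+1}(x)-Y_m(x)\|_{L^2(B_r)}+\|\partial_iY_m(x)\|_{L^2(B_r)}\leq Cm\,(2r)^m|c_{m+1}(x)| .
\end{equation}

\emph{Step 4: a geometric bound on the coefficients.} Put $b_j=\delta_jc_m$ and
\[
G_i=\re\sum_j\big((b_j,\partial_jb_i)-(b_i,\partial_jb_j)\big),\quad\text{so that}\quad
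\dv G=\re\sum_{i,j}\big((\partial_ib_j,\partial_jb_i)-(\partial_ib_i,\partial_jb_j)\big).
\]
By \eqref{system}, $\partial_ib_j=\delta_i\delta_jc_{m+1}+O(\varepsilon m^2|c_{m+1}|)$. The matrix $(\delta_i\delta_jc_{m+1})$ is symmetric and has zero trace. By \eqref{harmonic}, its squared norm is comparable to $m^4|c_{m+1}|^2$ and at least $4m^4|c_{m+1}|^2$. We can therefore fix $\varepsilon$, depending only on $n$, so that
\[
\dv G\geq m^4|c_{m+1}|^2,\qquad|G|\leq Cm^3|c_m|\,|c_{m+1}| .
\]
Let $0\leq\eta\in C_c^\infty(B_{1/2})$ be equal to $1$ on $B_{1/4}$. By Young's inequality, there is $C_1$ such that
\[
\dv(\eta^{2m+2}G)\geq\frac{m^4}2\big(\eta^{2m+2}|c_{m+1}|^2-C_1^2\,\eta^{2m}|c_m|^2\big)
\]
for all true solutions. By \eqref{transfer}, we may take brackets. Integration and induction on $m$ yield
\begin{equation}\label{geometric}
\int_{B_{1/4}}\br{|c_m|^2}\leq C\,C_1^{2m}.
\end{equation}

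\emph{Step 5: the local realization.} Fix $r\leq1/4$ with $2rC_1<1$, and let $\mathcal X$ be the Hilbert space of solutions of $Lw=0$ in $L^2(B_r)$. Consider the nonnegative operators of finite rank
\[
K_m(x)=\br{Y_m\otimes\overline{Y_m}}(x)\quad\text{on }\mathcal X,\qquad x\in B_r .
\]
The trace norm of $\br{Y\otimes\overline{Y'}}$ is at most $\br{\|Y\|^2}^{1/2}\br{\|Y'\|^2}^{1/2}$. By \eqref{transfer}, \eqref{increments} and \eqref{geometric}, the sequence $K_m$ converges in $L^1(B_r)$ for the trace norm, and $\nabla K_m\to0$ in the same space. The limit is thus a constant nonnegative operator $K=\sum_ju_j\otimes\bar u_j$, with $u_j\in\mathcal X$ and $\sum\|u_j\|^2<\infty$.

The linear forms $w\mapsto\partial^\alpha w(x)$ are continuous on $\mathcal X$, and they send $Y_m(x)$ to $\partial^\alpha u(x)$ when $m\geq|\alpha|$. Therefore
\[
\br{\partial^\alpha u\,\overline{\partial^\beta u}}(x)=\sum_j\partial^\alpha u_j(x)\,\overline{\partial^\beta u_j(x)}
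\]
almost everywhere in $B_r$, hence everywhere. So $\mathbf u=(u_j)$ is a realization with values in $\ell^2$.

\emph{Step 6: gluing.} Let $\mathbf u$ be any realization near the chosen point. We may take the dilation so that it is defined on $B_{1/2}$. By \eqref{increments} and \eqref{geometric}, the functions $x\mapsto Y_m(x)$ formed from $\mathbf u$ converge in $H^1(B_r)$ to a constant. This constant is $\mathbf u|_{B_r}$, since $Y_m(x)(x)=\mathbf u(x)$. So $(\mathbf u(z),\mathbf u(z'))$ is the kernel of $K$, and is determined near the point by the virtual solution.

Cover the interior of $M$ by connected open sets carrying realizations, and replace each Hilbert space by the closed span of the values. By unique continuation for the scalar equation, the values on any nonempty open subset already span a dense subspace. Hence, near a common point, two realizations differ by a unique unitary map. These maps are locally constant and satisfy the cocycle condition.

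They define a flat Hilbert bundle over the interior of $M$, that is, a unitary representation $\rho$ of $\pi_1(M)$, and a nonzero section $\mathbf u$ solving the equation. Finally, $|\nabla\mathbf u|^2=\br{|\nabla u|^2}$ is bounded and $|\mathbf u|^2=\br{|u|^2}$ tends to $0$ at $\partial M$. So $\mathbf u\in H^1_0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:rate} and Corollary~\ref{cor:LMI}}

Take a multiplier identity of order $k$ and rate $\gamma$, and a smooth $\rho$-twisted solution. In a local flat trivialization, sum \eqref{identity} over the real and imaginary parts of the components in an orthonormal basis. The result does not depend on the trivialization, and the three sign conditions are preserved. Integration gives decay at rate $\gamma$ for the squared $H^k\times H^{k-1}$ norm. By density and \eqref{elliptic}, $\gamma\leq\gamma_\rho$.

Conversely, assume \eqref{FC} and local conformal flatness, and let $\gamma<\inf_\rho\gamma_\rho$. Then $\gamma<\gamma_*$, so \eqref{G} holds. Suppose that there is no identity of rate $\gamma$. Propositions~\ref{prop:alternative} and~\ref{prop:realization} give a nonzero twisted solution $e^{\lambda t}\mathbf u$ of \eqref{wave} with $2\re\lambda\geq-\gamma$. Its energy is $e^{2t\re\lambda}E(0)$. So $\gamma_\rho\leq\gamma$, a contradiction. This proves Theorem~\ref{th:rate}.

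In the setting of Corollary~\ref{cor:LMI}, \eqref{FC} holds because $p$ cannot vanish on a whole line. So $\gamma<\gamma_*$ if and only if there is an identity of rate $\gamma$.

Use the derivatives $\partial^\alpha y$ and $\partial^\beta y_t$ as coordinates on jets. The condition $D(e,F)\in\cQ_k$ says that the terms containing a derivative of order $k+1$ cancel. This is a linear algebraic condition, with constant coefficients, on the matrices of $e$ and $F$. We can therefore approximate these matrices in $C^1$ by polynomial ones, keeping this condition and the strict inequalities.

The compatible jets form the kernel of the polynomial density $B=\sum_{|I|\leq k}(Z_Iy)^2$, where the $Z_i$ are now $\partial_t$ and the fields $\partial_ip\,\partial_j-\partial_jp\,\partial_i$. By compactness, the boundary inequality means that $\mu B-F\cdot\nabla p$ is positive definite on $\{p=0\}$ for some $\mu$.

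We now use the matrix form of Putinar's theorem \cite{SH}. Let a symmetric polynomial matrix be positive definite on $\{g_1,\dots,g_l\geq0\}$, where $g_1=R^2-|x|^2$. Then it equals $\varepsilon\,\mathrm{Id}+S_0+\sum g_iS_i$, where $\varepsilon>0$ and each $S_i$ is a sum of matrices $T^{\mathsf T}T$ with $T$ polynomial. With $R$ large, apply this to $e$ and $-D(e,F)$ on $\{p\geq0\}$, and to $\mu B-F\cdot\nabla p$ on $\{p\geq0,\,-p\geq0\}$. By homogeneity we may take $\varepsilon=1$.

For fixed $k$ and a fixed bound on the degrees, these three representations and the cancellation condition form a finite system of linear matrix inequalities. Conversely, any solution of such a system is a multiplier identity.\qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Let $M=[0,\pi]\times(\R/2\pi\mathbb Z)$, with the flat metric for which $\Delta=\partial_1^2+\sqrt2\,\partial_2^2$. Take $a=\varepsilon b$, where
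\begin{align*}
b&=4-(1-\cos2x_1)(1+\cos x_2)\\
&=3+\cos2x_1-\cos x_2+\tfrac12\cos(2x_1+x_2)+\tfrac12\cos(2x_1-x_2).
\end{align*}
This function is nonnegative and vanishes at only one point. So GCC holds, and $\gm>0$.

The sign representation $\rho$ corresponds to functions antiperiodic in $x_2$. Among those which are even in $x_2$, the eigenfunction $\phi=\sin x_1\cos(x_2/2)$ is simple, and $\int b\phi^2/\int\phi^2=4-(3/2)^2=7/4$. First-order perturbation of a simple eigenvalue gives an eigenvalue of the twisted generator with $-2\re\lambda=\frac74\varepsilon+O(\varepsilon^2)$. By the first assertion of Theorem~\ref{th:rate},
\[
\gm\leq\tfrac74\varepsilon+O(\varepsilon^2).
\]

Now let $y$ be an undamped and untwisted solution, extended oddly in $x_1$. Its modes $\kappa\in\mathbb Z^2$, $\kappa_1\neq0$, have frequencies $\pm\omega_\kappa$, where $\omega_\kappa^2=\kappa_1^2+\sqrt2\,\kappa_2^2\geq1$. For $\mu\in\{(2,0),(0,1),(2,1),(2,-1)\}$, let $R_\mu$ be the set of $\kappa$ such that $|\omega_{\kappa\pm\mu}-\omega_\kappa|<\delta$ for one of the two signs.

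For small $\delta\in(0,1)$, these four sets are disjoint. For large $|\kappa|$, this holds because no two of the vectors $\mu$ are parallel. For the finitely many other $\kappa$, it holds because $\sqrt2$ is irrational, so that $\omega_{\kappa\pm\mu}=\omega_\kappa$ is possible only for $\mu=(2,0)$.

Let $\chi\geq0$ be a Schwartz function of integral $1$ whose Fourier transform is supported in $(-\delta,\delta)$. Then $\iint\chi(t)y_t^2=E$. The integral $\iint\chi(t)\cos(\mu\cdot x)y_t^2$ involves only the modes in $R_\mu$, so its absolute value is at most their energy. By disjointness,
\[
\iint\chi(t)\,b\,y_t^2\geq3E-E=2E .
\]
Integrating over time translations gives $\int_0^T\!\int_Mby_t^2\geq(2T-C)E$.

On $[0,T]$, the damped solution differs from the undamped one by $O_T(\varepsilon)E(0)^{1/2}$ in the energy norm. Hence $E(T)\leq\big(1-\varepsilon(2T-C)+O_T(\varepsilon^2)\big)E(0)$. Since $T$ is arbitrary, $\liminf_{\varepsilon\to0}\gamma_*/\varepsilon\geq2>7/4$.\qed

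\section{Local Lyapunov functions}\label{sec:lyap}

\begin{proof}[Proof of Theorem~\ref{th:lyap}(i)]
Condition \eqref{G} holds. Take $k$ and $e$ from Proposition~\ref{prop:high}, and put $|U|^2=E(A^{k-2}U)$. By density, it suffices to consider smooth solutions. By \eqref{high} and \eqref{elliptic}, a multiple $V_0$ of $\int e$ satisfies $V_0\asymp|AU|^2$ and
\[
\dot V_0+\gamma V_0\leq-|AU|^2+C|U|^2 .
\]
For $V_1(U)=\sum_{j<N}C^{-j}V_0(A^jU)$, the sum telescopes:
\begin{equation}\label{V1}
\dot V_1+\gamma V_1\leq C|U|^2-C^{1-N}|A^NU|^2 .
\end{equation}
Fix $T$ with $e^{\gamma T}\|e^{TA}\|^2\leq1/4$, and define the local functional
\[
V_2(U)=\int_0^Te^{\gamma s}|P_sU|^2\,ds,\qquad P_s=\sum_{j<N}\frac{(sA)^j}{j!}.
\]
We have $AP_s=\partial_sP_s+s^{N-1}A^N/(N-1)!$. By Taylor's formula, $|P_sU-e^{sA}U|\leq\theta|A^NU|$ for $s\leq T$, where $\theta=T^N/N!$. Therefore
\begin{align}
\dot V_2+\gamma V_2&=e^{\gamma T}|P_TU|^2-|U|^2+2\int_0^Te^{\gamma s}\frac{s^{N-1}}{(N-1)!}(A^NU,P_sU)\,ds\nonumber\\
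&\leq-\tfrac12|U|^2+C'\theta^2|A^NU|^2,\label{V2}
\end{align}
with $C'$ independent of $N$. For large $N$, we have $2CC'\theta^2\leq C^{1-N}$. By \eqref{V1} and \eqref{V2}, the functional $V=V_1+2CV_2$ then satisfies $\dot V\leq-\gamma V$. It is local of order $k+N-1$, and $V\asymp|A^NU|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lyap}(ii)]
Let $m>2k$ be odd, and let $v_1,\dots,v_m$ be the $m$-th roots of unity. The union $S$ of the radii $[0,v_j]$ contains no diameter, so it contains no ray of length $3$. By continuity of the generalized flow in the disc and compactness, the same is true of a closed neighborhood $S'$ of $S$. Any smooth $a\geq0$ with zero set $S'$ satisfies GCC.

Let $V=\int q$ be a local Lyapunov function of order $k'\leq k$ and rate $\gamma>0$, and let $f(v)=\sigma(q)(0,v)$. The ray which leaves $0$ in the direction $v_j$ is reflected once, transversally, and is back at $0$ at time $2$, with direction $-v_j$.

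Along this ray there are Gaussian beams \cite{Ralston}. These are complex functions of frequency $\omega\to\infty$ which concentrate on the ray in phase space, are supported as close to it as we wish, and solve the undamped Dirichlet problem for $0\leq t\leq2$ up to $O(\omega^{-\infty})$ in all Sobolev norms. Since $a=0$ near the ray, they approximate solutions of \eqref{wave}.

Normalize their energy to $1$ and multiply them by $\omega^{1-k'}$. The sum of the values of $V$ on their real and imaginary parts tends to $f(v_j)$ at time $0$, and to $f(-v_j)$ at time $2$. Hence
\[
0<f(-v_j)\leq e^{-2\gamma}f(v_j),\qquad j=1,\dots,m .
\]
But $f$ is a trigonometric polynomial of degree at most $2k<m$. So $\sum_jf(-v_j)=\sum_jf(v_j)$, a contradiction.
\end{proof}

\section{Conclusion and perspectives}\label{sec:end}

For smooth dampings and Dirichlet conditions, the geometric restrictions of the classical multiplier method come only from the low order of the multipliers. At arbitrary order, pointwise identities reach GCC. Under \eqref{FC} and local conformal flatness, their one remaining limitation is that they cannot distinguish the equation from its twisted versions.

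Several questions are left open.
\begin{enumerate}
\item General metrics: conformal flatness is used only in Proposition~\ref{prop:realization}. We do not know whether this proposition, and hence the equality in Theorem~\ref{th:rate}, holds for all smooth metrics when $n\geq3$.
\item The order of the multipliers: by Theorem~\ref{th:lyap}(ii), it must depend on the damping. One would like to bound it in terms of the control time and of $\gm-\gamma$.
\item Other boundary conditions: Lemmas~\ref{lem:classical} and~\ref{lem:null} use the Dirichlet condition. Boundary damping would require new versions of them.
\item Closed manifolds: a pointwise identity lifts to every finite cover, while the decay rate degenerates on large covers of a torus. So Theorem~\ref{th:GCC} does not extend to the torus considered in \cite{Coron}. In view of \cite{Ozawa}, it is natural to ask whether it extends exactly to the closed manifolds whose fundamental group has Kazhdan's property~(T).
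\end{enumerate}

\end{document}
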